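\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Rpos}{\mathbb{R}_{\geq 0}}
\newcommand{\Tp}{\Theta_{+}}

\title{Why Is Signaling This Wasteful?\\[4pt]
\large A Short Proof of the Frankel--Kartik Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Separation has a price. What fixes it? For an interval of types and multiplicative costs, Frankel and Kartik show that the share of surplus spent on signaling does not vary with stakes or difficulty, and that it equals $\beta/(\beta+\sigma)$ when benefit and strain are isoelastic. This note gives a short proof with no derivatives, integrals, or partitions. Comparing each type with one well-chosen lower type shows that the incentive constraints have at most one solution in $[0,1]$. In the isoelastic case, the inequality of arithmetic and geometric means says that $\beta/(\beta+\sigma)$ is a solution. The proof covers every separating equilibrium, pure or mixed. The only regularity it needs is a continuous benefit function that is zero at the lowest type and positive above it.
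\end{abstract}

\section{Introduction}

Separation has a price. In the model of \citet{Spence73}, an agent who wants her type recognized must spend enough to discourage imitators. \citet{FK26} measure that spending as a share of the benefit from being recognized, and call the share the \emph{waste ratio}. Their main theorem concerns costs that factor into the difficulty of an action and the strain on a type. It says that neither difficulty nor the scale of rewards affects the ratio. It also says that if benefit and strain have constant elasticities $\beta$ and $\sigma$, then every positive type wastes the share
\[
W=\frac{\beta}{\beta+\sigma}.
\]

How much analysis does this take? The original proof first shows that a separating strategy is pure, starts at zero, and is increasing, continuous, and differentiable. It then integrates the first-order condition. One can instead work with payments, as in mechanism design. The usual arguments there estimate payment differences between nearby types, take a limit of difference quotients or of sums, and fix a constant at the lowest type.

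This note does without those steps. Written in terms of the waste ratio, the incentive constraints mention neither stakes nor difficulty. Suppose one solution exceeds another somewhere, and let $M>0$ be the supremum of the gap. Pair each type with a lower type whose benefit is smaller by the factor $1+M$. Two constraints for that pair bound the gap by $M/(1+M)$, which is less than $M$. So there is at most one solution. In the isoelastic case, the constraints for the constant $\beta/(\beta+\sigma)$ are exactly the weighted inequality of arithmetic and geometric means.

Section~\ref{sec:model} sets out the model, under weaker assumptions than the original. Section~\ref{sec:main} states the theorem and proves it in full. Section~\ref{sec:other} uses the same argument to recover, for smooth environments, Frankel and Kartik's characterization of constant waste and their comparative statics. Section~\ref{sec:conclusion} notes the limits of the method.

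\paragraph{Related Literature.}
The three theorems below are due to \citet{FK26} and keep their numbering; the contribution here is the proof. The special case of one-half dissipation appears earlier in \citet{HMS09}. Frankel and Kartik's differentiability argument is in the tradition of \citet{Mailath87}; see also \citet{MvT13}. They also explain invariance by relabeling actions and rescaling payoffs. That explanation matches equilibria across games, and it becomes a proof of invariance once equilibrium waste is known to be unique.

Uniqueness is a form of revenue equivalence. Frankel and Kartik point out that rescaled signaling costs obey the payment identity of \citet{Myerson81}, which is often derived from an envelope theorem \citep{MS02}. The closest argument to mine is that of \citet[Lemma 8]{AH22}. They subtract the incentive bounds for two payment rules and deduce that the difference has derivative zero wherever the allocation is continuous. Their analysis extends to discontinuous allocations, which I do not treat. \citet[Proposition 3.1]{Whitmeyer26}, in a signaling model with multiplicative costs, sums adjacent constraints over a partition and sends the mesh to zero. \citet{CO07} and \citet{HMUV09} study revenue equivalence without differentiability on more general type spaces.

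I use the same subtraction as Apt and Heering. Taking the supremum of a normalized discrepancy is also a familiar route to uniqueness: see \citet{Bielecki56} for differential equations and \citet{HJ23} for bidding games. The step I have not found elsewhere is to let that supremum choose the comparison type. This makes the strain term drop out, so there is no error to estimate and no need to bring the two types together.

\section{Model}
\label{sec:model}

The type space $\Theta$ is $[0,\bar\theta]$, with $0<\bar\theta<\infty$, or $[0,\infty)$. Write $\Tp:=\Theta\setminus\{0\}$. An agent who knows her type $\theta$ takes an action $a\in\Rpos$. If an observer then believes her type to be $\hat\theta\in\Theta$, she receives
\[
sB(\hat\theta)-D(a)S(\theta).
\]
Following \citet{FK26}, call $s>0$ the \emph{stakes}, $B$ the \emph{benefit}, $D$ the \emph{difficulty}, and $S$ the \emph{strain}. The next assumption is in force throughout.

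\begin{assumption}
\label{ass:basic}
\leavevmode
\begin{enumerate}
\item $B:\Theta\to\Rpos$ is continuous, with $B(0)=0$ and $B>0$ on $\Tp$.
\item $D:\Rpos\to\Rpos$ has $D(0)=0$, and $S:\Theta\to(0,\infty]$ is finite on $\Tp$.
\end{enumerate}
\end{assumption}

Action $0$ is free for every type, with the convention $0\cdot\infty=0$. Frankel and Kartik's assumptions, for multiplicative costs, imply Assumption~\ref{ass:basic}. They also imply the following condition, which the proof of Theorem~\ref{thm:main} does not use.

\begin{assumption}
\label{ass:smooth}
On the interior of $\Theta$, the functions $B$ and $S$ are continuously differentiable, with $B'>0>S'$. Moreover, $S$ is continuous on $\Tp$ with $S(0)=\lim_{\theta\downarrow0}S(\theta)$, and $D$ is continuous, strictly increasing, and unbounded.
\end{assumption}

\paragraph{Equilibrium.}
A \emph{separating equilibrium} consists of a distribution over actions for each type and a belief map $\hat\theta:\Rpos\to\Theta$. It requires that, with probability one, type $\theta$ takes an action that induces the belief $\theta$ and is optimal for her given the belief map. Let $A(\theta)$ be any one action with these two properties. All such actions give her the same benefit and the same payoff, and hence have the same cost. Mixing therefore needs no separate treatment.

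Under Assumption~\ref{ass:smooth} a separating equilibrium exists; Appendix~\ref{app:existence} gives the standard construction.

\paragraph{The Waste Ratio.}
The object of study is equilibrium cost per unit of benefit.

\begin{definition}
In a separating equilibrium, the \emph{waste ratio} of type $\theta>0$ is
\[
W(\theta):=\frac{D(A(\theta))S(\theta)}{sB(\theta)}.
\]
\end{definition}

Costs are nonnegative, and action $0$ guarantees a nonnegative payoff. Hence $0\le W\le1$.

\section{Waste from Incentive Constraints}
\label{sec:results}

\subsection{The Constant Share}
\label{sec:main}

\begin{definition}
The environment is \emph{isoelastic} if $B(\theta)=\theta^{\beta}$ and $S(\theta)=\theta^{-\sigma}$ for constants $\beta,\sigma>0$.
\end{definition}

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:basic}:
\begin{enumerate}
\item Given $B$ and $S$, all separating equilibria have the same waste ratio at every $\theta>0$, whatever the stakes $s$ and the difficulty $D$.
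\item In an isoelastic environment, every separating equilibrium has
\[
W(\theta)=\frac{\beta}{\beta+\sigma}\qquad\text{for all }\theta>0.
\]
\end{enumerate}
\end{theorem}

The proof uses two outside facts. One is the intermediate value theorem. The other is the weighted inequality of arithmetic and geometric means, which is the concavity of the logarithm:
\begin{equation}
\label{e:amgm}
q^{w}\le wq+(1-w)\qquad\text{for } q>0 \text{ and } 0<w<1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textsc{Step 1: The constraints.}
Take a separating equilibrium and types $\theta,t>0$. The action $A(t)$ costs type $t$ the amount $sB(t)W(t)$, and it costs type $\theta$ that amount times $S(\theta)/S(t)$. Type $\theta$ does not gain by taking it. Dividing her payoffs by $s$,
\begin{equation}
\label{e:IC}
B(\theta)\bigl[1-W(\theta)\bigr]\;\ge\;B(t)\Bigl[1-\frac{S(\theta)}{S(t)}\,W(t)\Bigr].
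\tag{IC}
\end{equation}

\medskip\noindent
\textsc{Step 2: At most one function $\Tp\to[0,1]$ satisfies \eqref{e:IC} for all $\theta,t>0$.}
Let $W$ and $Z$ be two such functions, and suppose that $M:=\sup(W-Z)$ is positive. Fix any $\theta>0$. By the intermediate value theorem, some $t\in(0,\theta)$ has
\[
B(\theta)=(1+M)B(t).
\]
Put $y:=S(\theta)/S(t)>0$. Apply \eqref{e:IC} to $W$, and apply it to $Z$ with $\theta$ and $t$ exchanged. After division by $B(t)$, these read
\[
(1+M)[1-W(\theta)]\ge 1-yW(t)
\qquad\text{and}\qquad
1-Z(t)\ge(1+M)[1-Z(\theta)/y].
\]
Add $y$ times the second inequality to the first and rearrange:
\[
(1+M)\bigl[W(\theta)-Z(\theta)\bigr]\;\le\;M+y\bigl[W(t)-Z(t)-M\bigr]\;\le\;M.
\]
Since $\theta$ was arbitrary, $(1+M)M\le M$, which contradicts $M>0$. So $W\le Z$, and by symmetry $W=Z$. Neither $s$ nor $D$ appears in \eqref{e:IC}, so part 1 follows.

\medskip\noindent
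\textsc{Step 3: The isoelastic solution.}
Let $w:=\beta/(\beta+\sigma)$ and $q:=(t/\theta)^{\beta+\sigma}$. For the constant function $w$, inequality \eqref{e:IC} divided by $\theta^\beta$ is $1-w\ge q^{w}-wq$. This is \eqref{e:amgm}. By Steps 1 and 2, $W\equiv w$, which is part 2.
\end{proof}

To see where the choice of $t$ comes from, normalize $s=1$ and consider any $t<\theta$ with $y\le 1$. The two constraints bound type $\theta$'s cost gap between two equilibria by
\[
y\cdot MB(t)+(1-y)\cdot\bigl[B(\theta)-B(t)\bigr].
\]
The first term is inherited from type $t$, and the second is the slack that the constraints leave between the two types. The bound is thus a weighted average of $MB(t)$ and $B(\theta)-B(t)$. The proof picks $t$ to make those two quantities equal, after which the weights are irrelevant. This is why it needs no continuity or monotonicity of $S$.

\begin{example}
Let $\beta=\sigma=1$. For the constant function $1/2$, constraint \eqref{e:IC} is $\theta/2\ge t-t^2/(2\theta)$, or $(\theta-t)^2\ge0$. By Step 2, half of each positive type's benefit is spent on signaling. The functions $1/2+k/\theta^2$ satisfy \eqref{e:IC} as well, but they leave $[0,1]$ unless $k=0$. Boundedness thus does the work usually done by an initial condition.
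\end{example}

\subsection{Other Environments}
\label{sec:other}

Under Assumption~\ref{ass:smooth}, define the elasticities at interior types by
\[
\tilde\beta(\theta):=\theta\,\frac{B'(\theta)}{B(\theta)}>0,
\qquad
\tilde\sigma(\theta):=-\theta\,\frac{S'(\theta)}{S(\theta)}>0.
\]
Step 3 of the proof used only that $B$ is proportional to a negative power of $S$. That is also the only way for waste to be constant.

\begin{theorem}
\label{thm:char}
Under Assumptions~\ref{ass:basic} and~\ref{ass:smooth}, $W$ is constant on $\Tp$ if and only if $\tilde\beta/\tilde\sigma$ equals a constant $\rho>0$. In that case $W\equiv\rho/(1+\rho)$.
\end{theorem}

Step 2 also gives more than was needed. In deriving $W\le Z$, it used only the \emph{downward} constraints on $W$, those with $t<\theta$ in \eqref{e:IC}, and only the \emph{upward} constraints on $Z$. This lets it rank waste across environments.

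\begin{theorem}
\label{thm:compare}
Let two environments on $\Theta$ satisfy Assumptions~\ref{ass:basic} and~\ref{ass:smooth}, and fix $\theta'\in\Tp$. If $\tilde\beta_2\ge\tilde\beta_1$ and $\tilde\sigma_2\le\tilde\sigma_1$ on $(0,\theta')$, then $W_2(\theta')\ge W_1(\theta')$.
\end{theorem}

Appendices~\ref{app:char} and~\ref{app:compare} contain the two proofs. Neither uses a formula for $W$.

\section{Conclusion}
\label{sec:conclusion}

With multiplicative costs and a continuous benefit on an interval of types, the incentive constraints and the bounds $0\le W\le1$ determine the waste ratio. Invariance holds because the constraints omit stakes and difficulty. The isoelastic formula holds because it turns them into the inequality of means.

The argument has two limits. First, multiplicative costs are what allow one type's cost of an action to be read off from another's in Step 1. Without them, waste can vary with stakes \citep[Appendix E]{FK26}. Second, Step 2 needs a type at each intermediate level of benefit. Suppose instead that there are only two types, $0$ and $1$, with $B(\theta)=\theta$, $S(0)=2$, $S(1)=1$, $D(a)=a$, and $s=1$. Pessimistic off-path beliefs then support any action in $[1/2,1]$ for the high type, and so any waste ratio in that interval.

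\appendix

\section{Existence of a Separating Equilibrium}
\label{app:existence}

This appendix confirms that the theorems are not vacuous. The strategy is the one found by \citet{FK26}, and the proof of Theorem~\ref{thm:main} does not rely on it.

\begin{proposition}
Under Assumptions~\ref{ass:basic} and~\ref{ass:smooth}, a separating equilibrium exists.
\end{proposition}

\begin{proof}
As $D$ is an increasing bijection of $\Rpos$, we can define $A$ by
\[
D(A(\theta))=s\int_0^\theta\frac{B'(u)}{S(u)}\,du.
\]
For $\theta>0$ the integral is at most $B(\theta)/S(\theta)$, hence finite. So $A$ is continuous and strictly increasing, with $A(0)=0$. Let the belief be $A^{-1}$ on the range of $A$ and $0$ elsewhere. An action outside that range is no better than action $0$. A type $\theta$ with $S(\theta)<\infty$ who takes $A(t)$ receives
\[
s\int_0^t B'(u)\Bigl[1-\frac{S(\theta)}{S(u)}\Bigr]du.
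\]
The integrand is positive for $u<\theta$ and negative for $u>\theta$, so $t=\theta$ is optimal. If $S(0)=\infty$, type $0$ finds every positive action infinitely costly, so $A(0)=0$ is optimal for her.
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}
\label{app:char}

Suppose $\tilde\beta/\tilde\sigma\equiv\rho$. Then $\ln B+\rho\ln S$ has derivative zero on the interior of $\Theta$, and by continuity it is constant on $\Tp$. Given $\theta,t>0$, put $y:=S(\theta)/S(t)$, so that $B(t)/B(\theta)=y^\rho$. With $w:=\rho/(1+\rho)$ and $q:=y^{1+\rho}$, constraint \eqref{e:IC} for the constant function $w$ is again $1-w\ge q^w-wq$. By \eqref{e:amgm} and Step 2 of the proof of Theorem~\ref{thm:main}, $W\equiv w$.

Conversely, suppose $W$ equals a constant $w$. For interior $\theta$, constraint \eqref{e:IC} says that $t\mapsto B(t)[1-wS(\theta)/S(t)]$ is maximized at $t=\theta$. Its derivative there is zero, which gives $(1-w)\tilde\beta(\theta)=w\tilde\sigma(\theta)$. Both elasticities are positive, so $0<w<1$ and $\tilde\beta/\tilde\sigma\equiv w/(1-w)$. \qed

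\section{Proof of Theorem~\ref{thm:compare}}
\label{app:compare}

The hypotheses make $B_2/B_1$ and $S_2/S_1$ nondecreasing on $(0,\theta']$. For $0<t<\theta\le\theta'$, put $x_i:=B_i(t)/B_i(\theta)$ and $y_i:=S_i(\theta)/S_i(t)$. Then $x_2\le x_1$ and $y_1\le y_2\le1$. Using \eqref{e:IC} in environment 1 and $0\le W_1\le1$,
\[
1-W_1(\theta)\;\ge\;x_1\bigl[1-y_1W_1(t)\bigr]\;\ge\;x_2\bigl[1-y_2W_1(t)\bigr].
\]
Thus $W_1$ satisfies the downward constraints of environment 2 on $(0,\theta']$, while $W_2$ satisfies its upward constraints. Step 2 of the proof of Theorem~\ref{thm:main}, applied on the type space $[0,\theta']$ with $W=W_1$ and $Z=W_2$, gives $W_1\le W_2$ on $(0,\theta']$. \qed

\end{document}
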